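# Linear Regression over Networks with Communication Logarithmic in the Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** In event-triggered learning a server runs stochastic gradient descent with a fixed stepsize, and the agents decide only which of their gradients to send. This paper asks how much these decisions can achieve. For Gaussian linear regression in dimension $n$ with condition number $\kappa$, a threshold trigger reduces the excess cost by a factor $\delta$ with $O(n\log(\kappa/\delta))$ transmissions. A data-driven version reaches the statistical rate of centralized least squares. For noiseless labels and any symmetric log-concave covariates, at a suitable constant stepsize, a trigger that never sees the labels needs only $\mathrm{poly}(n)\log(\kappa/\delta)$ samples. In contrast, every trigger that sends only cost-decreasing updates needs order $\kappa$ transmissions in the worst case, up to a logarithm of the horizon. Performance gain is therefore an exponentially suboptimal measure of how informative an update is.

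## 1. Introduction

When a model is learned from data held by networked agents, sending every stochastic gradient to the server may be too costly. A common remedy is to send only the informative ones. Informativeness has been measured by the size of an update (Amiri et al., 2020) and by its change since the last transmission (Chen et al., 2018). Gatsis (2021) proposed the *performance gain*, the decrease in cost that the update would produce, and proved convergence and communication guarantees for linear regression. Related loss-based scores are used to select training data in deep learning (Mindermann et al., 2022).

The guarantees for the gain trigger assume a known data distribution and leave a noise floor. They also deteriorate linearly with the condition number $\kappa$, as does stochastic gradient descent (SGD) itself. This raises two questions. How few transmissions can any trigger achieve? Is gain the right quantity to threshold?

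Known ways to improve the dependence on $\kappa$ change the update rule. Momentum (Jain et al., 2018) and, for exact gradients, Chebyshev stepsizes (Young, 1953) give a square root. Occasional very large stepsizes give a logarithm when the spectrum consists of two clusters (Oymak, 2021). Importance sampling retains the inverse of the smallest eigenvalue (Needell et al., 2016).

The closest work that keeps the learner fixed is iterative machine teaching. Liu et al. (2017) choose examples by the resulting distance to a known target, and obtain linear convergence when examples can be synthesized or rescaled. Lessard et al. (2019) treat teaching as optimal control and find that greedy teaching can be far from optimal. Shumailov et al. (2021) steer SGD by reordering its data. To our knowledge, no earlier result obtains a logarithmic dependence on $\kappa$ merely by dropping samples from an i.i.d. stream.

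The present paper starts from the observation that a stochastic gradient is proportional to a residual. A trigger that lowers the cost also shortens all subsequent steps, and then cannot travel along the flat directions of the problem. It is better to raise the cost on purpose in a steep direction and to select among the resulting long steps. The use of instability is related to Oymak (2021) and to the catapult effect of Lewkowycz et al. (2020). The progress made by selecting a random direction is familiar from random search (Stich et al., 2013). The threshold form of the trigger, and the telescoping count of its transmissions, come from Gatsis (2021).

Section 2 gives the setup. Section 3 introduces a trigger that replaces the smallest eigenvalue in the convergence rate by the *average* eigenvalue. It then gives a data-driven version and a trigger that needs no labels. Section 4 shows that the number of transmissions is nearly optimal and that gain triggers are exponentially worse.

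## 2. Problem Setup

Let $(x,y)\in\mathbb R^n\times\mathbb R$ with $n\ge2$, and consider the cost
$$J(w)=\tfrac12\mathbb E(y-x^Tw)^2$$
with minimizer $w^*$. The matrix $H=\mathbb Exx^T$ has eigenvalues $h_1\ge\dots\ge h_n>0$, and $\kappa=h_1/h_n$. Writing $\|a\|_B^2=a^TBa$, the excess cost is
$$\mathcal E(w)=J(w)-J(w^*)=\tfrac12\|w-w^*\|_H^2 .$$
Unless stated otherwise, the data follow the Gaussian model
$$x\sim\mathcal N(0,H),\qquad y=x^Tw^*+\eta,\qquad \eta\sim\mathcal N(0,\sigma^2)\text{ independent of }x. \tag{1}$$
We allow $\sigma=0$, in which case $\min\{1,s/\sigma\}$ means $1$. The letters $c,C$ denote positive universal constants whose values may change, and $\beta\in(0,1)$ is a failure probability.

### 2.1 Communication-efficient learning problem

We use the architecture of Gatsis (2021). At iteration $k$ each of $m$ agents receives the weights $w_k$, draws $N$ fresh points, and forms
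$$g_k=\frac1N\sum_{i=1}^Nx_i(x_i^Tw_k-y_i).$$
The server subtracts from $w_k$ the average of the gradients it receives, multiplied by a constant stepsize $\epsilon$. If it receives none, then $w_{k+1}=w_k$.

A *trigger* is any rule for deciding who transmits. It may use the distribution, all data seen so far, and randomization. We write $T$ for the number of iterations and $K$ for the number of iterations in which someone transmits.

The gain trigger and its estimated version transmit when, respectively,
$$J(w_k-\epsilon g_k)-J(w_k)\le-\lambda, \tag{2}$$
$$-\epsilon\|g_k\|^2+\tfrac12\epsilon^2g_k^T\hat H_kg_k\le-\lambda. \tag{3}$$
Here $\lambda>0$ and $\hat H_k=\frac1N\sum_ix_ix_i^T$. To come within $\delta$ of the noise floor, the guarantees known for (2) call for $\lambda$ of order $\epsilon h_n\delta$. They then bound $K$ by order $\mathcal E(w_0)/(\epsilon h_n\delta)$.

**Remark 1 (Scope of the setup).** The messages and the update rule are fixed, because the aim is to isolate the power of the transmission decisions. An agent allowed to send arbitrary vectors could simply send its own estimate of $w^*$. The triggers below store $n\times n$ matrices, and no saving in local computation is claimed.

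## 3. Proposed communication-efficient learning

Consider first one active agent and $N=1$. The agent holds a reference model $(\bar w,\bar H)$ with
$$\tfrac12H\preceq\bar H\preceq2H,\qquad\|\bar w-w^*\|_H\le\sigma. \tag{4}$$
With the knowledge that (2) requires, it can take $(w^*,H)$. Section 3.1 obtains a reference model from data.

Let $\bar h_1$ and $\bar\kappa$ be the largest eigenvalue and the condition number of $\bar H$. Let $\theta=\operatorname{Tr}\bar H/n$ be its average eigenvalue. Define
$$S(w)=\|w-\bar w\|_{\bar H}^2,\qquad V(w)=\|w-\bar w\|^2+\theta\|w-\bar w\|_{\bar H^{-1}}^2,$$
$$\Phi(w)=A\log V(w)-\log S(w),\qquad A=\frac{A_0}{\epsilon\theta},$$
where $A_0\ge1$ is a universal constant and $\Phi(\bar w)=-\infty$. For a tolerance $\delta>0$, the proposed transmission decision is
$$\alpha_k=\begin{cases}1&\text{if }S(w_k)>\delta\text{ and }\Phi(w_k-\epsilon g_k)-\Phi(w_k)\le-1,\\0&\text{otherwise.}\end{cases} \tag{5}$$

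For the exact reference model $S=2\mathcal E$. The cost thus enters (5) with the sign opposite to that in (2): other things being equal, *an update is favored for raising the cost*.

If $S(w_0)\le\delta$, nothing is ever sent. Otherwise put
$$K_\delta=1+A\log\big(2\bar\kappa^2S(w_0)/\delta\big).$$

**Theorem 1 (Convergence).** *There are universal constants $c_0,A_0,C$ such that the following holds under (1), (4) and $\epsilon\operatorname{Tr}H\le c_0$. Whenever $S(w_k)>\delta$, rule (5) transmits with conditional probability at least*
$$q=e^{-C/(\epsilon h_1)}\min\{1,\sqrt\delta/\sigma\}.$$
*Moreover, if $T\ge(2K_\delta+8\log(1/\beta))/q$, then $S(w_T)\le\delta$ with probability at least $1-\beta$.*

**Proof.** Fix $w=w_k$ with $S(w)>\delta$, and write
$$\Delta=w-\bar w,\quad u=\bar H^{1/2}\Delta,\quad v=\bar H^{-1/2}\Delta,\quad s=\|u\|,\quad z=\bar H^{-1/2}x .$$
Let $e$ be a top unit eigenvector of $\bar H$, with its sign chosen so that $e^T\Delta\ge0$. The unit vectors $e$, $u/s$ and $v/\|v\|$ then have pairwise nonnegative inner products.

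We use the following fact, proved in the Appendix. There is a universal $C_1\ge1$ such that for every $M\ge1$, with probability at least $e^{-CM^2}\min\{1,s/\sigma\}$,
$$\begin{gathered}z^Te,\ \frac{z^Tu}{s},\ \frac{z^Tv}{\|v\|}\in[M,7M],\qquad |y-x^T\bar w|\le\frac s2,\\ \|x\|^2+\theta\|z\|^2\le C_1(M^2\bar h_1+\operatorname{Tr}\bar H).\end{gathered} \tag{6}$$
Set $c_0=1/(512C_1)$, $\tau=1/(28C_1)$ and $A_0=6/\tau$. Then $\epsilon\operatorname{Tr}\bar H\le1/(256C_1)$, and in particular $A\ge1$.

Let $r=x^Tw-y$ and $D=\epsilon(\|x\|^2+\theta\|z\|^2)$. On the event (6),
$$Ms/2\le r\le8Ms,\qquad r\le\tfrac32z^Tu .$$
A superscript $+$ denotes a value at the candidate point $w-\epsilon rx$. Expanding gives
$$u^+=u-\epsilon r\bar Hz,\qquad V^+-V=\epsilon r\,(rD-2z^Tu-2\theta z^Tv). \tag{7}$$

*Case 1: $s\ge\tau\theta\|v\|$.* Take $M=1$, so that $D\le1$. Then $rD\le2z^Tu$, and (7) gives $V^+-V\le-\epsilon\theta s\|v\|$. Also
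$$V=u^Tv+\theta\|v\|^2\le2s\|v\|/\tau .$$
Hence $V^+\le(1-\epsilon\theta\tau/2)V$. Next, $\|u^+-u\|\le r\sqrt{\epsilon\bar h_1D}\le s/2$, so $S^+\ge S/4$. Together these give
$$\Phi^+-\Phi\le-3+\log4<-1 .$$

*Case 2: $s<\tau\theta\|v\|$.* Take $M^2=6/(\epsilon\bar h_1)$, so that $D\le7C_1$. Then
$$rD\le56C_1Ms\le2\theta M\|v\|\le2\theta z^Tv,$$
and (7) gives $V^+\le V$. On the other hand,
$$e^Tu^+=e^Tu-\epsilon\bar h_1r\,z^Te\le s-\epsilon\bar h_1M^2s/2=-2s .$$
Thus $S^+\ge4S$, and $\Phi^+-\Phi\le-\log4<-1$.

In both cases the event (6) causes a transmission and $M^2\le12/(\epsilon h_1)$. This proves the first claim.

For the second, call iteration $k$ successful if $\alpha_k=1$ or $S(w_k)\le\delta$. The number of successes before time $T$ stochastically dominates a binomial variable with parameters $T$ and $q$. The weights freeze once $S\le\delta$. So if $S(w_T)>\delta$, every success was a transmission, and by Theorem 2 below there were at most $K_\delta\le qT/2$ of them. By Chernoff's bound this has probability at most $e^{-qT/8}\le\beta$. ∎

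The bound on communication needs no assumption on the data.

**Theorem 2 (Communication guarantee).** *If $A\ge1$, then for every sequence of gradients, rule (5) satisfies $\sum_{k\ge0}\alpha_k\le K_\delta$.*

**Proof.** Since $\theta\le\bar h_1$, we have $S/\bar h_1\le V\le2\bar\kappa^2S/\bar h_1$. Therefore
$$0\le\Phi-(A-1)\log S+A\log\bar h_1\le A\log(2\bar\kappa^2).$$
The $j$-th transmission is made from a point with $S>\delta$ and $\Phi\le\Phi(w_0)-(j-1)$. Apply the left inequality at that point and the right one at $w_0$. This gives
$$j-1\le(A-1)\log(S(w_0)/\delta)+A\log(2\bar\kappa^2),$$
so $j\le K_\delta$. ∎

With the exact reference model and $\epsilon=c_0/\operatorname{Tr}H$, an excess cost $\delta\le\mathcal E(w_0)/2$ is therefore reached with
$$K=O\big(n\log(\kappa\,\mathcal E(w_0)/\delta)\big) \tag{8}$$
transmissions, for every covariance matrix.

If in addition $\sigma=0$ and $\operatorname{Tr}H/h_1$ is bounded, then $q$ is a constant, and (8) also bounds the expected number of *samples*. For example, when $h_i=2^{-i}$, the trigger reduces the excess cost by a constant factor with $O(n^2)$ samples. Plain SGD, whose mean error is $(I-\epsilon H)^k(w_0-w^*)$, can need order $2^n$.

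**Remark 2 (Batches).** Theorems 1 and 2 extend to any $N$. First replace $\epsilon$ by $\epsilon/N$ in the stepsize condition, in $A$ and in $q$. Then replace $q$ by $(q/(2\sqrt N))^N$. The proof is in the Appendix.

### 3.1 Practical communication scheme

Now let there be $m$ agents with $N=1$, none of which knows $H$, $w^*$ or $\sigma$. Let $T$ be a multiple of $2m$, and put $d=n+\log(m/\beta)$.

All agents are silent for the first $T/2$ iterations. From its own points, agent $j$ computes the empirical second-moment matrix $\bar H_j$, the least squares estimate $\hat w_j$, and the unbiased residual variance $\hat\sigma_j^2$.

The remaining iterations are divided into $m$ equal slots. Let $w^{(j)}$ be the weights at the end of slot $j$, with $w^{(0)}=w_0$. In slot $j$ only agent $j$ is active. It runs (5) with
$$\bar H=\bar H_j,\qquad\bar w=\bar w_j:=\frac{j-1}{j}w^{(j-1)}+\frac1j\hat w_j,\qquad\delta=\frac{\hat\sigma_j^2d}{m^3T}.$$

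**Theorem 3 (Centralized accuracy from data).** *Assume (1) with $\sigma>0$, and $\epsilon\operatorname{Tr}H\le c_0$. Let $\Lambda=\log(\kappa TJ(w_0)/J(w^*))$, and suppose $T\ge e^{C/(\epsilon h_1)}m^5d\Lambda^2$. Then, with probability at least $1-\beta$,*
$$\mathcal E(w_T)\le C\frac{\sigma^2d}{mT},\qquad K\le C\frac{mn\Lambda}{\epsilon\operatorname{Tr}H}.$$

**Proof.** Let $a_j=\frac1j\sum_{i\le j}\hat w_i$. Given the covariates, $a_j-w^*$ is a centered Gaussian vector with covariance $\frac{2\sigma^2}{j^2T}\sum_{i\le j}\bar H_i^{-1}$. Since $T\ge Cd$, we may apply concentration of Gaussian sample covariances (Vershynin, 2018, Section 4.7) and of chi-square variables. With probability at least $1-\beta/2$, for all $j$,
$$\tfrac12H\preceq\bar H_j\preceq2H,\qquad\tfrac12\le\frac{\hat\sigma_j^2}{\sigma^2}\le2,\qquad\|a_j-w^*\|_H^2\le\frac{C\sigma^2d}{jT}.$$
Condition on such data from the first half.

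If slot $j$ reaches its tolerance, then $\|w^{(j)}-\bar w_j\|_H\le\zeta:=2\sigma\sqrt{d/(m^3T)}$. Moreover,
$$\bar w_j-a_j=\frac{j-1}{j}\big(w^{(j-1)}-a_{j-1}\big).$$
By induction, if the first $j$ slots succeed, then $\|w^{(j)}-a_j\|_H\le j\zeta$. In that case
$$\|\bar w_{j+1}-w^*\|_H\le C\sigma\sqrt{d/T}\le\sigma,$$
so the next slot satisfies (4). This includes the first slot, by taking $j=0$.

Each such slot starts with $S\le CJ(w_0)$, because $J(w_0)\ge\sigma^2/2$, and has $\bar\kappa\le4\kappa$. By Theorem 2 it uses at most $Cn\Lambda/(\epsilon\operatorname{Tr}H)$ transmissions. By Theorem 1 it succeeds with probability at least $1-\beta/(2m)$, provided its length satisfies
$$\frac{T}{2m}\ge e^{C/(\epsilon h_1)}\,d\Lambda\sqrt{m^3T/d}.$$
This follows from the assumption on $T$ when the constant there is large enough. Finally,
$$\|w_T-w^*\|_H\le m\zeta+\|a_m-w^*\|_H\le C\sigma\sqrt{d/(mT)}.\qquad∎$$

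The rate $\sigma^2n/(mT)$ is that of least squares on the pooled data of all agents. The noise floor has disappeared, although the server neither decreases its stepsize nor averages its iterates.

### 3.2 A scheme that does not see the labels

The previous schemes steer toward a target known to the agent. Their waiting time is also exponential in $1/(\epsilon h_1)$, which is large when many eigenvalues are comparable to $h_1$. For noiseless data both features can be removed, and so can the Gaussian assumption.

Let $m=N=1$ and $y=x^Tw^*$. Then
$$w_k-w^*=\Pi_k(w_0-w^*),$$
where $\Pi_k$ is the product of the matrices $I-\epsilon xx^T$ over the transmitted samples. Such a factor is nonexpansive exactly when $\epsilon\|x\|^2\le2$. Define
$$p=\min\big\{\mathbb P(\epsilon\|x\|^2<2),\ \mathbb P(\epsilon\|x\|^2>2)\big\}. \tag{9}$$

**Theorem 4 (Convergence without labels).** *Let $x$ have a symmetric log-concave density, let $\epsilon$ be any stepsize with $p>0$, and let $\delta\in(0,1)$. There is a trigger, depending only on the covariates and their distribution, that with probability at least $1-\beta$ halts with $\|\Pi_k\|\le\delta$ within*
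$$(n/p)^C\log\frac{2\kappa}{\delta\beta}$$
*iterations. For $\epsilon=2/\operatorname{median}(\|x\|^2)$ we have $p=1/2$, so the prefactor is polynomial in $n$ for every covariance matrix.*

**Proof.** Rescale $x$ so that $\epsilon=1$, and write $\Delta^+=(I-xx^T)\Delta$. The Appendix constructs a set $\mathcal C\subset\mathbb R^n$ and a number $B=(n/p)^C$ with two properties.

- **Inflation.** From any $\Delta\ne0$, there is an acceptance rule that brings $\Delta$ into $\mathcal C$ with at most $B\log(2\kappa)$ accepted samples. Each accepted factor has norm at most $B$. At each iteration the acceptance probability is at least $1/B$.
- **Descent.** If $0\neq\Delta\in\mathcal C$, then with probability at least $1/B$,
$$\|I-xx^T\|\le1,\qquad\Delta^+\in\mathcal C,\qquad\|\Delta^+\|\le(1-1/B)\|\Delta\|.$$

Put $E=B^{B\log(2\kappa)}$. The trigger keeps track of $\Pi$ and works in $n$ stages. In stage $i$ it takes $\Delta$ to be the $i$-th column of $\Pi$, and skips the stage if that column is zero. It runs the inflation rule once. It then accepts exactly the samples with the descent property, until $\|\Delta\|\le\delta E^{-n}/\sqrt n$.

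Only the $n$ inflation phases contain expansive factors. Hence any product of consecutive accepted factors has norm at most $E^n$. It follows that at the end every column has norm at most $\delta/\sqrt n$, and so $\|\Pi\|\le\delta$.

It also follows that each stage needs at most $1+B\log(E^{2n}\sqrt n/\delta)$ descent steps. The total number of transmissions is thus at most $(n/p)^C\log(2\kappa/\delta)$. Every iteration before halting transmits with probability at least $1/B$, and Chernoff's bound finishes the proof as in Theorem 1. ∎

The same selected samples solve the regression problem for every $w^*$ and every initialization at once.

## 4. Lower bounds and comparison with gain triggers

The next result applies to all triggers, including those that know the distribution. It shows that distance in the norm $\|\cdot\|_{H^{-1}}$ can be covered only at a speed proportional to the square root of the current cost.

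**Theorem 5 (Limits of any trigger).** *Assume (1), with any $m$, $N$, $\epsilon$ and $w_0\ne w^*$. Put $L=\log(2^{m+2}T/\beta)$ and $v_k=H^{-1/2}(w_k-w^*)$. For every trigger, with probability at least $1-\beta$,*
$$\|v_0\|-\|v_T\|\le5\epsilon L\sum_{k<T:\ \text{someone transmits}}\sqrt{2J(w_k)}, \tag{10}$$
*and, if $n\ge16L+2$,*
$$K\ge\frac{n}{12(mN+L)}\log\frac{\|v_0\|^2}{\|v_T\|^2}. \tag{11}$$

**Proof.** Fix an iteration $k$ and a nonempty set of agents. Together they hold $N'\le mN$ points independent of $w_k$. If exactly these agents transmit, then
$$v_{k+1}=v_k-\frac{\epsilon}{N'}b,\qquad b=\sum_{i=1}^{N'}r_iz_i .$$
Here $z_i=H^{-1/2}x_i$ is standard Gaussian, and $r_i=z_i^THv_k-\eta_i$ has law $\mathcal N(0,2J(w_k))$.

Each of the events $\chi_j^2\ge2j+3L$ and $\chi_j^2\le j-2\sqrt{jL}$ has probability at most $e^{-L}$ (Laurent and Massart, 2000, Lemma 1). We use four such bounds for each of the fewer than $2^mT$ pairs of an iteration and a set. All of them hold with probability at least $1-\beta$.

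Let $e=v_0/\|v_0\|$. Cauchy–Schwarz and two of the bounds give
$$|e^Tb|\le\|r\|\Big(\sum_i(e^Tz_i)^2\Big)^{1/2}\le\sqrt{2J(w_k)}\,(2N'+3L)\le5LN'\sqrt{2J(w_k)} .$$
Summing over the transmissions and using $e^T(v_0-v_T)\ge\|v_0\|-\|v_T\|$ proves (10).

For (11), the component of $b$ along $v_k$ has squared length at most $\|r\|^2\chi^2_{N'}$, again by Cauchy–Schwarz. Take an $(n-2)$-dimensional subspace orthogonal to $v_k$ and $Hv_k$. The projections of the $z_i$ on it are independent of $r$. So the projection of $b$ on it has squared length $\|r\|^2\chi^2_{n-2}\ge\|r\|^2n/4$.

If $\phi$ is the angle between $b$ and $v_k$, then $\|v_{k+1}\|\ge\|v_k\|\sin\phi$. Therefore
$$\frac{\|v_k\|^2}{\|v_{k+1}\|^2}\le1+\cot^2\phi\le1+\frac{4(2mN+3L)}{n}.$$
Taking logarithms and summing over the transmissions proves (11). ∎

Call $w_0$ a *flat start* if $w_0-w^*$ is an eigenvector of $H$ for the eigenvalue $h_n$. We always have $\|v_k\|\le\sqrt{2\mathcal E(w_k)}/h_n$, with equality at a flat start.

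From a flat start, (11) therefore requires at least $\frac{n}{12(mN+L)}\log(\mathcal E(w_0)/\delta)$ transmissions to reach excess cost $\delta$. So for $\delta\le\mathcal E(w_0)/\kappa$ and $n\ge 16L+2$, the bound (8) is optimal up to a factor $O(L)$. Gain triggers are much further from the optimum.

**Corollary 6 (Gain triggers).** *Assume (1), $\epsilon\le2/h_1$, and a flat start with $\mathcal E(w_0)\ge J(w^*)$. Outside an event of probability $\beta$, reaching $\mathcal E(w_T)\le\mathcal E(w_0)/4$ requires*
$$K\,\sqrt{\max_{k<T}J(w_k)/J(w_0)}\ \ge\ \frac{\kappa}{30L}. \tag{12}$$
*In particular, it requires:*

1. *$K\ge\kappa/(30L)$ for every trigger that sends only cost-decreasing gradients, including (2) with any $\lambda$;*
2. *$K\ge\sqrt\kappa/(30L)$ for the estimated gain trigger (3) with any $\lambda$, when $\sigma=0$.*

**Proof.** The left side of (10) is at least $\sqrt{2\mathcal E(w_0)}/(2h_n)\ge\sqrt{J(w_0)}/(2h_n)$. Since $\epsilon h_n\le2/\kappa$, this gives (12). In case 1, convexity shows that $J(w_k)$ is nonincreasing.

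In case 2, write $\Delta=w_k-w^*$ and $\ell_j=\Delta^T\hat H_k^j\Delta$. Since $g_k=\hat H_k\Delta$, rule (3) implies $\epsilon\ell_3\le2\ell_2$ and $\ell_2>0$. Cauchy–Schwarz gives $\ell_2^2\le\ell_1\ell_3$, hence $\epsilon\ell_2\le2\ell_1$. This says that $\|\Delta-\epsilon g_k\|\le\|\Delta\|$. By convexity $\|w_k-w^*\|$ is nonincreasing, so $J(w_k)\le\kappa J(w_0)$. ∎

Inequality (12) also gives the price of the speedup. Any trigger that succeeds with $K$ transmissions must at some point multiply the cost by $(\kappa/(30LK))^2$. This resembles the peaking phenomenon in fast stabilization (Sussmann and Kokotović, 1991). It means that the schemes of Section 3 are appropriate when only the final weights are used.

The last result shows that the waiting times in Section 3 cannot be avoided.

**Theorem 7 (Waiting time).** *Let $m=N=1$ and $y=x^Tw^*$, where $x$ has any distribution with $\mathbb Exx^T=H$. Define $p$ by (9). From a flat start, every trigger satisfies*
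$$\mathbb P\big(\|w_T-w^*\|\le\tfrac12\|w_0-w^*\|\big)\le T\big(p+3\sqrt{\epsilon h_n}\big).$$

**Proof.** Normalize $e=w_0-w^*$ to unit length. A transmission changes $\|w_k-w^*\|^2$ by $\epsilon r^2(\epsilon\|x\|^2-2)$, where $r$ is the residual. Success therefore needs a sample with $\epsilon\|x\|^2<2$. This bounds its probability by $T\,\mathbb P(\epsilon\|x\|^2<2)$.

If no sample has $\epsilon\|x\|^2>2$, then $\|w_k-w^*\|\le1$ throughout. Each step then changes $e^Tw_k$ by at most $\sqrt{2\epsilon}\,|e^Tx|$. For success these amounts must sum to at least $1/2$. By Markov's inequality this has probability at most $2T\sqrt{2\epsilon h_n}$. So the success probability is also at most $T\,\mathbb P(\epsilon\|x\|^2>2)+3T\sqrt{\epsilon h_n}$. ∎

For Gaussian $x$ with $\epsilon\operatorname{Tr}H\le1$, Gaussian concentration of $\|x\|$ gives $p\le e^{-1/(12\epsilon h_1)}$. On sufficiently ill-conditioned problems, the exponential factor in Theorem 1 is thus necessary, up to the constant in the exponent. Likewise, the dependence on $1/p$ in Theorem 4 is necessary up to its power.

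## 5. Concluding remarks

Deciding which gradients to send is enough to reduce the dependence of constant-stepsize SGD on the condition number from linear to logarithmic. In the Gaussian model it also removes the noise floor, without knowledge of the distribution. No trigger that insists on a performance gain can match this, because fast progress in flat directions requires a temporarily large cost.

Three questions remain open. The first is whether (12) is attainable for every intermediate bound on the cost. The second is whether the scheme without labels can be made robust to noise. The third is how much of the speedup survives when agents have only $O(n)$ memory.

## Appendix A. Technical Results

**Proof of (6).** By (4), $z$ is centered Gaussian with covariance between $\frac12I$ and $2I$. Let $e,e',e''$ be the three unit vectors in (6), and let $P$ be the projection onto their span.

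The point $z^\circ=2M(e+e'+e'')$ has norm at most $6M$. Its inner product with each of the three vectors lies in $[2M,6M]$. So the event $\|Pz-z^\circ\|\le M$ implies the three interval conditions. Since the span has dimension at most three, the Gaussian density formula shows that this event has probability at least $e^{-CM^2}$.

Given such a value of $Pz$, the vector $z$ is Gaussian with covariance at most $2I$ and mean of norm at most $4\|Pz\|\le28M$. For every matrix $G\succeq0$, therefore,
$$\mathbb E[z^TGz\mid Pz]\le784M^2\|G\|+2\operatorname{Tr}G .$$
Apply this to two matrices. The first is $G=\bar H+\theta I$, which has norm at most $2\bar h_1$ and trace $2\operatorname{Tr}\bar H$. The second is $G=ff^T$, where $f=\bar H^{1/2}(w^*-\bar w)$ satisfies $\|f\|^2\le2\sigma^2$. By Markov's inequality, with conditional probability at least $1/2$, the last condition in (6) holds and $|z^Tf|\le CM\sigma$.

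Finally, $y-x^T\bar w=\eta+z^Tf$, which vanishes if $\sigma=0$. If $\sigma>0$, then given such a $z$ it has absolute value at most $\min\{s,\sigma\}/2$ with probability at least $e^{-CM^2}\min\{1,s/\sigma\}$. ∎

**Proof of Remark 2.** Fix $w$ with $S(w)>\delta$. Write $\eta_i=\sigma\eta_i'$ with $\eta_i'$ standard normal, and set
$$\tilde z_i=(H^{-1/2}x_i,\eta_i'),\qquad\tilde u=(H^{1/2}(w-w^*),-\sigma)\ne0 .$$
The vector $Ng$ is a fixed linear image of
$$\sum_i(\tilde z_i^T\tilde u)\tilde z_i=\chi^2\tilde u+\chi\|\tilde u\|\xi .$$
Here $\chi$ has the chi distribution with $N$ degrees of freedom, and $\xi$ is an independent standard Gaussian vector in $\tilde u^\perp$. So the step $\epsilon g$ differs from a single-sample step with stepsize $\epsilon/N$ only through the law of $\chi$.

The density of $\chi_N$ relative to $\chi_1$ at $t$ is $t^{N-1}/\mathbb E\chi_1^{N-1}\ge(t/\sqrt N)^{N-1}$. An event of probability at least $q$ under $\chi_1$ has mass at least $q/2$ on $\{\chi\ge q/2\}$. Its probability under $\chi_N$ is thus at least $(q/(2\sqrt N))^N$. Rule (5) depends on the data only through the step, so the claim follows. ∎

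**Preliminaries for Theorem 4.** Recall that $\epsilon=1$. Call a positive quantity *moderate* if it lies between $(n/p)^{-C}$ and $(n/p)^C$.

Marginals of log-concave laws, and their restrictions to convex sets, are log-concave. We use two facts about log-concave densities with mean zero and identity covariance (Lovász and Vempala, 2007, Lemma 5.5 and Theorem 5.14).

- **(F1)** In dimension one, the density is at most $1$.
- **(F2)** In dimension two, the density is at least $2^{-16}$ on the centered disc of radius $1/9$.

Markov's inequality gives $p\le nh_1/2$, and (F1) gives $p\le2\sqrt{2/h_1}$. Hence $h_1$ is moderate.

The density of $x$ is nonincreasing along rays from the origin. So $\mathbb P(\|x\|^2\le ta)\le t^{n/2}\,\mathbb P(\|x\|^2\le a)$ for $t\ge1$. With $\gamma=p/(8n)$, this gives
$$\mathbb P(2-\gamma<\|x\|^2\le2+\gamma)\le e^{n\gamma}-1\le p/4 .$$

Let $\mu_-$ be the law of $x$ given $\|x\|^2\le2-\gamma$. It is symmetric and log-concave. Let $\mu_+$ be the law of $x$ given $\|x\|^2\ge2+\gamma$ and $x^TH^{-1}x\le4n/p$. Both conditioning events have probability at least $p/2$. It therefore suffices to find moderate acceptance probabilities under $\mu_\pm$.

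By (F1), $\mathbb P(|x^Ta|\le p\|a\|_H/8)\le p/4$ for $a\ne0$. The second-moment matrices $H_\pm$ of $\mu_\pm$ thus satisfy
$$\frac{p^2}{128}H\preceq H_\pm\preceq\frac2pH. \tag{13}$$
For a sufficiently small moderate number $\vartheta$, define
$$\mathcal C=\{\Delta:\ \vartheta\|\Delta\|^2_{H_-^{-1}}\le\|\Delta\|^2\}.$$

**Proof of the inflation property.** Under $\mu_+$ we have $x^TH_+^{-1}x\le R:=512n/p^3$. In particular, $\|I-xx^T\|$ has a moderate upper bound. Put
$$\theta_+=\frac{\gamma}{2R},\qquad\Psi=\theta_+(H_++\theta_+I)^{-1},\qquad Q(\Delta)=\Delta^T(I-\Psi)\Delta .$$
With $s=\|\Delta\|_{H_+}$, we have
$$\theta_+Q\le s^2\le(\|H_+\|+\theta_+)Q. \tag{14}$$
For $r=x^T\Delta$, expanding gives
$$Q(\Delta^+)-Q(\Delta)=r^2\big(\|x\|^2-2-x^T\Psi x\big)+2r\,x^T\Psi\Delta .$$

Since $x^T\Psi x\le\theta_+R=\gamma/2$, the bracket is at least $\gamma/2$. The last term has mean $2\Delta^TH_+\Psi\Delta\ge0$ under $\mu_+$. So the increment has mean at least $\gamma s^2/2$.

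Both $|r|$ and $|x^T\Psi\Delta|$ are at most $\sqrt R\,s$. So the increment never exceeds $R(R\|H_+\|+2)s^2$. Consequently, with at least moderate probability, it is at least $\gamma s^2/4\ge\rho Q$, where $\rho=\gamma\theta_+/4$.

Accept exactly the samples that lie in the conditioning event of $\mu_+$ and multiply $Q$ by at least $1+\rho$. Stop after $j=\lceil4\rho^{-1}\log(2\kappa)\rceil$ acceptances. Let $\Delta_0,\dots,\Delta_j$ be the successive vectors, with corresponding values $s_i$ and $Q_i$. Then
$$\kappa\sqrt{Q_0}\le\sqrt{Q_j},\qquad\sum_{i<j}\sqrt{Q_i}\le\frac3\rho\sqrt{Q_j}.$$
By the triangle inequality,
$$\|\Delta_j\|_{H_+^{-1}}\le\frac{s_0}{\lambda_{\min}(H_+)}+R\sum_{i<j}s_i .$$
By (13), $\lambda_{\min}(H_+)\ge p^2h_1/(128\kappa)$. Together with (14), this bounds the right side by a moderate multiple of $\sqrt{Q_j}\le\|\Delta_j\|$. Using (13) once more, $\Delta_j\in\mathcal C$ for every sufficiently small moderate $\vartheta$. ∎

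**Proof of the descent property.** Normalize $\|\Delta\|=1$ and work under $\mu_-$, where $\|I-xx^T\|\le1$ always holds. The vector $z=H_-^{-1/2}x$ is log-concave with mean zero and identity covariance.

Put $u=H_-^{1/2}\Delta$, $v=H_-^{-1/2}\Delta$ and $\nu=1/\|v\|$. We have $u^Tv=1$ and $\|u\|^2\le\|H_-\|\le2$. So we can write
$$u=\nu f_1+bf_2,\qquad\sqrt\vartheta\le\nu\le\sqrt2,\quad0\le b\le\sqrt2,$$
where $f_1=v/\|v\|$ and $f_2$ are orthonormal. Let $z_i=z^Tf_i$, and set
$$r=x^T\Delta=\nu z_1+bz_2,\qquad\omega=\vartheta/\nu^2\in(0,1].$$
Since $v^+=v-rz$ and $\vartheta z^Tv=\omega(r-bz_2)$, we obtain
$$\|\Delta^+\|^2-\vartheta\|v^+\|^2=(1-\omega)(1-2r^2)-2\omega r\,bz_2+r^2\big(\|x\|^2-\vartheta\|z\|^2\big). \tag{15}$$
Thus $\Delta^+\in\mathcal C$ when (15) is nonnegative. Let $t=1/30$. Each of the two events chosen below ensures $t\nu\le r\le3t\nu$, and hence $r^2\le1/50$.

*Case $b\le\nu$.* Take $z_1\in[2t,3t]$ and $z_2\in[-t,0]$. By (F2) this event has probability at least a universal constant. On it the first two terms of (15) are nonnegative. By (F1) and Markov's inequality, the third term is negative with probability at most
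$$\mathbb P(\|x\|^2\le\sqrt\vartheta)+\mathbb P(\|z\|^2\ge1/\sqrt\vartheta)\le\frac{2\vartheta^{1/4}}{\|H_-\|^{1/2}}+n\sqrt\vartheta .$$
Since $\|H_-\|$ is moderate, this is less than half of that constant for a sufficiently small moderate $\vartheta$.

*Case $b>\nu$.* Take $z_1\in[2t,3t]$ and $bz_2\in[-t\nu,-t\nu/2]$. By (F2) this event has probability at least $c\sqrt\vartheta$. On it the first two terms of (15) are at least $(1-\omega)r^2/3$ and $\omega r^2/3$, respectively. So (15) is at least $r^2(1/3-\vartheta\|z\|^2)$. By Markov's inequality, this is negative with probability at most $3n\vartheta$. That is at most $c\sqrt\vartheta/2$ for a sufficiently small moderate $\vartheta$.

In both cases, with at least moderate probability, $\Delta^+\in\mathcal C$ and
$$\|\Delta^+\|^2=1-r^2(2-\|x\|^2)\le1-\gamma t^2\vartheta .$$
Taking $B=(n/p)^C$ with $C$ large enough gives both the inflation and the descent property. ∎

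## References

M. M. Amiri, D. Gündüz, S. R. Kulkarni, and H. V. Poor. Update aware device scheduling for federated learning at the wireless edge. *ISIT*, 2020.

T. Chen, G. B. Giannakis, T. Sun, and W. Yin. LAG: Lazily aggregated gradient for communication-efficient distributed learning. *NeurIPS*, 2018.

K. Gatsis. Linear regression over networks with communication guarantees. *L4DC*, 2021. arXiv:2103.04140.

P. Jain, S. M. Kakade, R. Kidambi, P. Netrapalli, and A. Sidford. Accelerating stochastic gradient descent for least squares regression. *COLT*, 2018. arXiv:1704.08227.

B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 28, 2000.

L. Lessard, X. Zhang, and X. Zhu. An optimal control approach to sequential machine teaching. *AISTATS*, 2019.

A. Lewkowycz, Y. Bahri, E. Dyer, J. Sohl-Dickstein, and G. Gur-Ari. The large learning rate phase of deep learning: the catapult mechanism. arXiv:2003.02218, 2020.

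W. Liu, B. Dai, A. Humayun, C. Tay, C. Yu, L. B. Smith, J. M. Rehg, and L. Song. Iterative machine teaching. *ICML*, 2017. arXiv:1705.10470.

L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30, 2007.

S. Mindermann et al. Prioritized training on points that are learnable, worth learning, and not yet learnt. *ICML*, 2022.

D. Needell, N. Srebro, and R. Ward. Stochastic gradient descent, weighted sampling, and the randomized Kaczmarz algorithm. *Mathematical Programming*, 155, 2016. arXiv:1310.5715.

S. Oymak. Provable super-convergence with a large cyclical learning rate. *IEEE Signal Processing Letters*, 28, 2021.

I. Shumailov et al. Manipulating SGD with data ordering attacks. *NeurIPS*, 2021.

S. U. Stich, C. L. Müller, and B. Gärtner. Optimization of convex functions with random pursuit. *SIAM Journal on Optimization*, 23, 2013.

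H. J. Sussmann and P. V. Kokotović. The peaking phenomenon and the global stabilization of nonlinear systems. *IEEE Transactions on Automatic Control*, 36, 1991.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

D. Young. On Richardson's method for solving linear systems with positive definite matrices. *Journal of Mathematics and Physics*, 32, 1953.
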